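# Partial participation in heterogeneous federated convex optimization: √d participations per worker are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a server must contact its workers in order to minimize an average of $N$ convex functions on $\mathbb R^d$ to high accuracy, when $N$ is large compared with $d$. Methods with a memory mechanism need a number of participations that is polynomial in the condition number, and cutting-plane methods need $\tilde O(d)$ per worker. We give an algorithm, `Argos`, that uses $\tilde O(N\sqrt d+\mathrm{poly}(d))$ participations, each consisting of one local gradient evaluation. It requires no smoothness, strong convexity or similarity between workers. We then prove that $Nd^{1/2-o(1)}$ participations are necessary. This lower bound allows unlimited local computation, an unlimited downlink and arbitrary uplink messages of polynomial length. Together, the two results identify the oracle complexity of finite-sum convex optimization in this regime as $Nd^{1/2+o(1)}$. We also locate the transition to this regime at accuracy $1/N$, up to polynomial factors in $d$.

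## 1 Introduction

In federated learning, a central server trains a model on data held by $N$ workers:

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\frac1N\sum_{i=1}^NF_i(w).\tag{1}$$

The local risks $F_i$ are convex and may be very different from one another. The cost of training has two factors: the size of an exchange between the server and a worker, and the number of exchanges. Compression reduces the first, and partial participation reduces the second.

Philippenko and Dieuleveut [2020] combine bidirectional compression and partial participation in the `Artemis` framework. They show that a *memory* of past gradients lets the server account for absent workers, which restores linear convergence on heterogeneous data. Their bound on the number of participations grows linearly with the condition number $\kappa$. Acceleration gives $\tilde O(N+\sqrt{N\kappa})$ [Allen-Zhu, 2017], and this is optimal when $d$ is much larger than $N$ [Woodworth and Srebro, 2016].

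We study the opposite regime, in which workers outnumber parameters. *How many times must each worker participate, whatever the conditioning of the problem?* For one function, the classical answer is $\Theta(d\log(1/\epsilon))$ gradient evaluations [Nemirovski and Yudin, 1983]. Running the corresponding method with full participation costs $\tilde O(Nd)$. To our knowledge, no better bound was available for general convex functions, and no lower bound excluded a polylogarithmic number of participations per worker for large $N$.

Our contributions are the following.

1. We introduce `Argos`, which solves (1) with **$\tilde O(N\sqrt d+\mathrm{poly}(d))$ local gradient evaluations** (Theorem 1).
2. We prove that **$Nd^{1/2-o(1)}$ participations are necessary** (Theorem 2). No compressor, memory mechanism, sampling rule or local solver avoids this cost.
3. We deduce **the exact exponent of the dimension in the oracle complexity of large finite sums** (Corollary 1).
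4. We show that **$O(\log(1/\epsilon))$ participations per worker suffice above accuracy $\mathrm{poly}(d)/N$**, up to logarithms (Theorem 3).

**Table 1.** Participations per worker, ignoring logarithmic factors.

| | Functions | Bound | Regime |
|---|---|---|---|
| Cutting planes | convex | $O(d)$ | any $N$ |
| `Katyusha` | smooth, strongly convex | $O(1+\sqrt{\kappa/N})$ | any $N$ |
| Interior-point methods | linear programs | $O(\sqrt d)$ | large $N$ |
| Woodworth and Srebro | smooth, strongly convex | $\Omega(1+\sqrt{\kappa/N})$ | $d\gg N$ |
| **Theorem 1 (new)** | convex | $O(\sqrt d)$ | large $N$ |
| **Theorem 2 (new)** | convex, or smooth and strongly convex | $\ge d^{1/2-o(1)}$ | $2\le N\le e^{d^{o(1)}}$ |

Section 2 describes the model and related work. Section 3 states the main results, Section 4 treats moderate accuracies, and Section 5 concludes. Complete proofs are in the appendices.

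## 2 Problem statement

A *participation* is one exchange: the server selects a worker, sends it a message of any length, and receives a reply. Workers are idle between participations. They may keep any state, and all parties may share random bits. The selection can be adaptive or random, and a round with $n$ active workers counts as $n$ participations.

We consider two models.

1. **Oracle model.** Worker $i$ accesses $F_i$ through calls that return the value and a subgradient $\nabla F_i(w)$, or a proximal point. Replies are unrestricted. A participation may contain many calls, and $S$ bounds the total number of calls.
2. **Message model.** Worker $i$ knows $F_i$ and has unlimited computing power. Each reply consists of $S$ bits.

An algorithm *succeeds* if the server outputs $\hat w$ with $F(\hat w)-F(w_*)\le\epsilon$, where $w_*$ is a minimizer and $0<\epsilon<1$. We set $\Lambda=\ln(4Nd/\epsilon)$.

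### 2.1 Assumptions

**Assumption 1 (Convex Lipschitz risks).** Each $F_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and $F$ has a minimizer with $\|w_*\|\le1$.

Our algorithms only evaluate the functions in $B(0,2)$. By rescaling and Lipschitz extension, they therefore apply whenever $\|w_*\|\le R$ and the $F_i$ are $G$-Lipschitz on $B(0,3R)$, with $\epsilon$ replaced by $\epsilon/(GR)$. This covers smooth convex risks. In Theorem 1, the smoothness constant and the size of the gradients $\nabla F_i(w_*)$ then appear only inside logarithms.

### 2.2 Related work on participation and communication

Vempala, Wang and Woodruff [2020] and Ghadiri et al. [2024] study the communication complexity of convex optimization. The closest upper bound to ours is the $\tilde O(\sqrt d)$-iteration method of Lee and Sidford [2014] for linear programs, which Ghadiri et al. adapt to the distributed setting. It relies on the explicit constraint matrix. Dong et al. [2022] improve on $\tilde O(Nd)$ oracle calls when each function depends on few coordinates.

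Bubeck et al. [2019] prove that $\tilde\Omega(\sqrt d)$ rounds of parallel queries to a single function are necessary. A bound on rounds does not say how many workers must be active in each of them. He et al. [2023] and Tyurin [2025] prove lower bounds for zero-respecting methods with prescribed compressors.

Several ingredients of our proofs are known. The memory is that of variance reduction and of `Diana` [Johnson and Zhang, 2013; Mishchenko et al., 2019]. Sampling constraints and then collecting the few violated ones is due to Clarkson [1995]. We use the entropic barrier [Bubeck and Eldan, 2019], its link with sampling [Abernethy and Hazan, 2016], and proximal path following [Tran-Dinh et al., 2014]. The lower bound uses the idea of pointer chasing [Nisan and Wigderson, 1993]. Its main new ingredient is a family of linear programs that encodes $k$ sequential steps in dimension $k^{2+o(1)}$ and tolerates polynomially small violations.

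## 3 Theoretical results

**Theorem 1 (Convergence of `Argos`).** *Under Assumption 1, `Argos` succeeds with probability at least $9/10$ using*

$$O\big(N\sqrt d\,\Lambda^3\big)+(d\Lambda)^{O(1)}$$

*participations, each consisting of one evaluation of $(F_i,\nabla F_i)$. The same bound holds in the message model with $S=O(d\log(2d/\epsilon))$.*

The algorithm is given in Appendix A and the theorem is proved in Appendix C.1. It rests on three mechanisms.

1. **Memory.** The server stores a tangent of each $F_i$. A sample of workers defines a convex region $D$ containing $w_*$. At each point of $D$, only a small fraction of the tangents are very inaccurate.
2. **Probes.** The few workers with inaccurate tangents may determine the solution. To find them, all workers evaluate their risk at $O(\Lambda)$ random points of $D$. Convexity then certifies the other tangents on a whole ellipsoid.
3. **Partial participation.** On this ellipsoid, $F$ can be estimated from the detected workers and a small random sample. This allows one step of an interior-point method, and $\tilde O(\sqrt d)$ steps are enough.

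### 3.1 Lower bound

**Theorem 2 (Lower bound on participation).** *There are absolute constants $d_0,c_0$ with the following property. Let $d\ge d_0$, $N\ge2$, $S\ge1$ and $\log_2(NS)\le d^{1/100}$. Consider either of the following problems:*

- *(a) Assumption 1 holds and $\epsilon\le1/(Nd)$;*
- *(b) each $F_i$ is 2-smooth and $\mu$-strongly convex, $\|w_*\|\le1$, and $\epsilon\le\mu=1/(3Nd^2)$.*

*In both the oracle model and the message model, an algorithm that succeeds with probability at least $1/2$ on every instance needs, in the worst case, at least*

$$N\sqrt d\;\exp\Big(-c_0\sqrt{\ln d\cdot\ln\ln(NSd)}\Big)$$

*participations.*

**Corollary 1 (Tight complexity).** *There is an absolute constant $c_1$ such that the following holds as $d\to\infty$. If $N\ge d^{c_1}$ and $\exp(-d^{o(1)})\le\epsilon\le1/(Nd)$, the optimal number of gradient or proximal evaluations under Assumption 1 is*

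$$N\,d^{1/2+o(1)}.$$

*This is also the optimal number of participations in the message model whenever $d^2\le S\le\exp(d^{o(1)})$.*

The corollary follows from Theorems 1 and 2, taking $S=Nd$ in the oracle model.

**Interpretation.** The upper bound uses one gradient per participation. The lower bound lets a worker solve any local problem and upload any polynomial number of bits. In the worst case, these extra resources save at most a factor $d^{o(1)}$. The hard instances in (a) are distances to polytopes with a common point, so all workers share a minimizer. Interpolation therefore does not remove the cost.

**Proof and assumptions.** The instance contains $k=d^{1/2-o(1)}$ essential groups of linear constraints, each held by a random worker. A group cannot be recognized before the preceding one is found, so each group costs a new search among the workers. The difficulty is to hide the groups in a small dimension while preventing errors from growing exponentially along the chain. We achieve this with a tree of auxiliary constraints that are themselves hidden. The proof is in Appendix C.2.

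## 4 Partial participation at moderate accuracy

Theorem 2 requires an accuracy at which a single worker matters. Some such condition is necessary.

**Theorem 3 (Moderate accuracy).** *Under Assumption 1, there is an algorithm that succeeds with probability at least $9/10$ using*

$$N\lceil\log_2(1/\epsilon)\rceil+(d\Lambda)^{O(1)}/\epsilon$$

*evaluations of $(F_i,\nabla F_i)$.*

The proof is in Appendix C.3. For large $N$, the cost per worker is thus logarithmic when $\epsilon\ge(d\Lambda)^{O(1)}/N$, and is $d^{1/2+o(1)}$ in the range of Corollary 1.

## 5 Conclusion

With many workers and high accuracy, convex federated optimization costs $d^{1/2+o(1)}$ participations per worker. Memory and adaptive selection of workers attain this cost with gradient evaluations alone.

The result has limits. It counts exchanges rather than bits, uses exact local gradients, and bounds the average participation rather than the maximum. The additive polynomial in Theorem 1 has high degree, so we make no claim of practical efficiency. Reducing that polynomial and removing the factor $d^{o(1)}$ remain open.

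---

# Supplementary material

Appendix A specifies the algorithm. Appendix B collects the cited facts and proves the lemmas. Appendix C proves the theorems.

## A Additional details about `Argos`

### A.1 Pseudo-code

For a convex body $D$ and $\theta\in\mathbb R^d$, let $\pi_\theta$ be the distribution on $D$ with density proportional to $e^{-\langle\theta,w\rangle}$. Its mean and covariance are $c_\theta$ and $\Sigma_\theta$. We use the local norms

$$\|u\|_\theta^2=u^\top\Sigma_\theta u,\qquad |x|_\theta^2=x^\top\Sigma_\theta^{-1}x.$$

Set $a=1/100$ and $\delta=1/(500\Lambda)$. Let $n=O(\sqrt d\Lambda)$ bound the number of iterations of the loop below for all $\Delta>\epsilon$, and set

$$\delta'=\delta/n,\qquad q=\lceil10\ln(N/\delta')\rceil,\qquad\gamma=d/(a^4\delta').$$

Let $\Gamma=(d\Lambda)^{O(1)}$ bound the number of queries made by one run of the sampler of Fact 1. Appendix C.1 shows that such a bound can be fixed in advance. Finally, set

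$$\alpha=1/(q\Gamma),\qquad s=\big\lceil\alpha^{-1}\big(d\ln(17/\epsilon)+\ln(1/\delta)\big)\big\rceil.$$

**Algorithm 1 (`Argos`).** Start from $y=0$ and $\Delta=1$. While $\Delta>\epsilon$, run the following epoch. Then output $y$.

1. **Memory.** Collect $F_i(y)$ and $h^i=\nabla F_i(y)$ from all workers. Put $h=\frac1N\sum_ih^i$ and
$$r_i(w)=F_i(w)-F_i(y)-\langle h^i,w-y\rangle.$$
2. **Region.** Draw $s$ independent uniform workers. With $\tau=s\Delta/\delta$, let
$$D=\{w\in B(0,2):r_i(w)\le\tau\text{ for every drawn }i\}.$$
3. **Loop.** Start from $\theta=0$ and $\beta=a/2$, and repeat the following steps.
   - (i) From samples of $\pi_\theta$, compute $\hat c,\hat\Sigma$ such that, with probability $1-\delta'$,
   $$|\hat c-c_\theta|_\theta\le a^2,\qquad(1-a)\Sigma_\theta\preceq\hat\Sigma\preceq(1+a)\Sigma_\theta.\tag{2}$$
   Let $\mathcal B=\{w:(w-\hat c)^\top\hat\Sigma^{-1}(w-\hat c)\le1/25\}$.
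   - (ii) Draw $q$ independent *probes* from $\pi_\theta$ and query all workers at each of them. Let $A$ be the set of workers with $r_i>2\tau$ at some probe.
   - (iii) Draw independent uniform workers $i_1,\dots,i_{s'}$, with $s'$ given by Lemma 2. Define
   $$\hat F(w)=F(y)+\langle h,w-y\rangle+\frac1N\sum_{i\in A}r_i(w)+\frac1{s'}\sum_{j:\,i_j\notin A}r_{i_j}(w).$$
   - (iv) Draw $z\in\mathcal B$ with density proportional to $e^{-\gamma\hat\Psi}$, where
   $$\hat\Psi(w)=\beta\hat F(w)-\langle\theta,w\rangle+\tfrac12(w-\hat c)^\top\hat\Sigma^{-1}(w-\hat c).$$
   - (v) If $\beta\ge480d^2/(\delta\Delta)$, leave the loop. Otherwise replace $\theta$ by $\theta^+=\theta-\hat\Sigma^{-1}(z-\hat c)$ and $\beta$ by $\beta^+=\big(1+\frac a{4\sqrt d}\big)\beta$.
4. Replace $y$ by $z$ and $\Delta$ by $\Delta/2$.

Each $r_i$ is convex, nonnegative and 2-Lipschitz. A membership test for $D$ costs $s$ participations, and an evaluation of $\hat F$ costs at most $|A|+s'$. The algorithm is stopped if it exceeds the budget of Theorem 1.

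### A.2 Quantization scheme

In the message model, worker $i$ first subtracts $F_i(0)$. It takes tangents of $F_i$ on a fine finite net of the unit ball and rounds their coefficients toward zero on a grid of step $\epsilon/(100d)$. Their maximum $\tilde F_i$ is convex, 1-Lipschitz, and within $\epsilon/4$ of $F_i$ on that ball.

The worker answers a query by sending an active affine piece. This takes $O(d\log(2d/\epsilon))$ bits and determines the value and a subgradient of $\tilde F_i$ exactly.

The server runs `Argos` with accuracy $\epsilon/6$ on the functions $\frac13\big(\tilde F_i(w)+2(\|w\|-1)_+\big)$. These are 1-Lipschitz and do not increase under projection onto the unit ball, so they satisfy Assumption 1. The projection of the output is an $\epsilon$-minimizer of $F$.

## B Technical results

### B.1 Useful facts

**Fact 1** [Lovász and Vempala, 2006, 2007]. *Let $D$ be a convex body with a membership oracle and a known point $x_0$ such that $B(x_0,r)\subseteq D\subseteq B(x_0,R)$. Let $V$ be convex and $L$-Lipschitz on $D$, with an evaluation oracle. One can sample within total variation $\zeta$ of the density proportional to $e^{-V}$ on $D$ using $\mathrm{poly}(d,\ln(2+LR+R/r),1/\zeta)$ queries.*

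**Fact 2** [Lovász and Vempala, 2007, Section 5]. *A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and fourth moment bounded by an absolute constant, and $\mathbb P(X\ge0)\ge1/e$. Consequently, $\mathbb P(X\ge1/4)\ge1/10$.*

The entropic barrier $\Phi$ of $D$ is the convex conjugate of $u\mapsto\ln\int_De^{\langle u,w\rangle}dw$. It satisfies $\nabla\Phi(c_\theta)=-\theta$ and $\nabla^2\Phi(c_\theta)=\Sigma_\theta^{-1}$, and it is a $d$-self-concordant barrier [Bubeck and Eldan, 2019; Chewi, 2021]. The standard inequalities for $\Phi$ and its conjugate [Nesterov, 2004, Sections 4.1–4.2] read as follows.

**Fact 3.** *Let $u=\theta'-\theta$, $x=c_{\theta'}-c_\theta$, $r=\|u\|_\theta$ and $\rho=|x|_\theta$.*

- *(a) $\|\theta\|_\theta\le\sqrt d$, and $\{w:|w-c_\theta|_\theta\le1\}\subseteq D$.*
- *(b) $-\langle u,x\rangle\ge\rho^2/(1+\rho)$. If $\rho<1$, then $r\le\rho/(1-\rho)$.*
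- *(c) If $r<1$, then $(1-r)^2\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1-r)^{-2}\Sigma_\theta$ and $|x+\Sigma_\theta u|_\theta\le r^2/(1-r)$.*
- *(d) If $w\in D$ and $\langle\theta,w-c_\theta\rangle\le0$, then $|w-c_\theta|_\theta\le3d$.*

### B.2 Lemmas for the proof of convergence

In this subsection, samples are exact. We measure the quality of the memory by

$$\mathcal G(y)=\langle\nabla F(y),y-w_*\rangle,\qquad\nabla F=\tfrac1N\textstyle\sum_i\nabla F_i.$$

By convexity,

$$0\le F(y)-F(w_*)\le\mathcal G(y),\qquad\frac1N\sum_ir_i(w_*)\le\mathcal G(y).\tag{3}$$

**Lemma 1 (The sampled region).** *Suppose that $\|y\|\le2$ and $\mathcal G(y)\le\Delta$. Then $D$ contains a known ball of radius $\epsilon/4$. With probability at least $1-2\delta$, we have $w_*\in D$, and at every $w\in D$ at most $\alpha N$ workers have $r_i(w)>2\tau$.*

*Proof.* Since $r_i(y)=0$ and $\tau\ge\epsilon$, the set $D$ contains $B(y,\epsilon/2)\cap B(0,2)$. This gives the first claim. By (3) and Markov's inequality, $\mathbb P(w_*\notin D)\le s\Delta/\tau=\delta$.

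Take an $\epsilon/4$-net of $B(0,2)$ of size at most $(17/\epsilon)^d$. Call a net point heavy if more than $\alpha N$ workers have $r_i>3\tau/2$ there. With probability at least $1-(17/\epsilon)^de^{-\alpha s}\ge1-\delta$, such a worker is drawn for every heavy point.

Suppose more than $\alpha N$ workers have $r_i(w)>2\tau$. Then the net point nearest to $w$ is heavy. Some drawn worker therefore has $r_i(w)>\tau$, so $w\notin D$. ∎

We assume from now on that the conclusions of Lemma 1 hold.

**Lemma 2 (Probes certify an ellipsoid).** *Suppose that (2) holds. Then $\mathcal B\subseteq D$ and $|A|\le N/\Gamma$. For some $s'=(d\Lambda)^{O(1)}$, with probability at least $1-2\delta'$,*

$$|\hat F-F|\le1/(\gamma\beta)\quad\text{on }\mathcal B.\tag{4}$$

*Proof.* By (2), every $w\in\mathcal B$ satisfies $|w-c_\theta|_\theta\le1/4$. Thus $\mathcal B\subseteq D$ by Fact 3(a). The probes lie in $D$, so $|A|\le q\alpha N=N/\Gamma$.

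Suppose $r_i(w)>2\tau$ for some $w\in\mathcal B$. By convexity, $r_i>2\tau$ on a halfspace containing $w$. Fact 2 gives this halfspace $\pi_\theta$-measure at least $1/10$. Hence, except with probability $N(9/10)^q\le\delta'$, every $i\notin A$ satisfies $0\le r_i\le2\tau$ on all of $\mathcal B$.

The difference $\hat F-F$ is 4-Lipschitz. At each point of $\mathcal B$, it is a centered average of $s'$ independent variables in $[0,2\tau]$. Hoeffding's inequality on a $1/(8\gamma\beta)$-net of $\mathcal B$ gives (4) with probability $1-\delta'$ for

$$s'=O\Big(1+(\tau\gamma\beta)^2\big(d\ln(2+\gamma\beta)+\ln(1/\delta')\big)\Big).$$

This is polynomial in $d\Lambda$, because $\tau\beta\le960sd^2/\delta^2$. ∎

Define the central path by $w_\beta=\arg\min(\beta F+\Phi)$ and $\theta_\beta=-\nabla\Phi(w_\beta)$. Then $w_\beta=c_{\theta_\beta}$ and $\theta_\beta\in\beta\,\partial F(w_\beta)$.

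**Lemma 3 (One step).** *Suppose that $\|\theta_\beta-\theta\|_\theta\le a$ and that (2) and (4) hold. Then*

$$\mathbb E\,\mathcal G(z)\le240d^2/\beta.$$

*Moreover, with probability at least $1-15\delta'$, we have $\|\theta^+-\theta\|_\theta\le2a$ and $\|\theta_{\beta^+}-\theta^+\|_{\theta^+}\le a$.*

*Proof.* Use affine coordinates in which $\hat c=0$ and $\hat\Sigma=I$, and write $|\cdot|$ for their Euclidean norm. Put $u=\theta_\beta-\theta$ and

$$e=w_\beta+u=c_\theta+(w_\beta-c_\theta+\Sigma_\theta u)+(I-\Sigma_\theta)u.$$

By (2) and Fact 3(c), the three terms have $|\cdot|_\theta$-norms at most $a^2$, $a^2/(1-a)$ and $a^2$. Hence $|e|\le4a^2$.

The function $\Psi(w)=\beta F(w)-\langle\theta,w\rangle+\frac12|w|^2$ is 1-strongly convex on $\mathbb R^d$, and $e\in\partial\Psi(w_\beta)$. Its minimizer $\tilde w$ thus satisfies $|\tilde w-w_\beta|\le4a^2$ and $|\tilde w|\le2a$.

Let $\nu$ be the distribution on $\mathbb R^d$ with density proportional to $\exp(-\gamma\Psi)$. Integration by parts gives, for every $x$,

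$$\mathbb E_\nu\langle\nabla\Psi(z),z-x\rangle=d/\gamma.\tag{5}$$

Taking $x=\tilde w$ yields $\mathbb E_\nu|z-\tilde w|^2\le a^4\delta'$. So $\nu(|z-\tilde w|>a^2)\le\delta'$, and in particular $\nu(\mathcal B)\ge1/2$. By (4), the law sampled in step (iv) is at most $2\exp(2)\,\nu\le15\nu$.

*Quality of $z$.* We have $\langle\theta_\beta,w_*-w_\beta\rangle\le\beta(F(w_*)-F(w_\beta))\le0$. Fact 3(c,d) then gives $|w_*|\le4d$. Also $|\theta|\le2\sqrt d$ and $\mathbb E_\nu|z|^2\le1$. Taking $x=w_*$ in (5),

$$\beta\,\mathbb E_\nu\mathcal G(z)=\frac d\gamma+\mathbb E_\nu\langle\theta-z,z-w_*\rangle\le1+(2\sqrt d+1)(4d+1)\le16d^2.$$

Since $\mathcal G\ge0$, multiplying by 15 proves the first claim.

*Following the path.* With probability at least $1-15\delta'$, we have $|z-\tilde w|\le a^2$. Then

$$|\theta^+-\theta_\beta|=|w_\beta-z-e|\le9a^2.$$

This gives $\|\theta^+-\theta\|_\theta\le2a$ and $\|\theta^+-\theta_\beta\|_{\theta_\beta}\le a/10$.

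Let $x=w_{\beta^+}-w_\beta$ and $\rho=|x|_{\theta_\beta}$. Monotonicity of $\partial F$ gives $\langle\theta_{\beta^+}-(\beta^+/\beta)\theta_\beta,x\rangle\ge0$. By Fact 3(a,b),

$$\frac{\rho^2}{1+\rho}\le-\langle\theta_{\beta^+}-\theta_\beta,x\rangle\le-\frac a{4\sqrt d}\langle\theta_\beta,x\rangle\le\frac{a\rho}4.$$

Therefore $\rho\le a/(4-a)$ and $\|\theta_{\beta^+}-\theta_\beta\|_{\theta_\beta}\le a/3$. By Fact 3(c),

$$\|\theta_{\beta^+}-\theta^+\|_{\theta^+}\le\frac{a/3+a/10}{1-a/10}\le a.\qquad∎$$

### B.3 Lemmas for the lower bound

**The tree.** Fix integers $b\ge C\ge6$ and $J\ge1$. Put $k=b^J$ and $b_0=4bC^{J+1}$. Take a complete $b$-ary tree of depth $J$. Call its $k$ deepest nodes *slots* and number them $1,\dots,k$ from left to right. Attach $b_0$ children to each slot.

The resulting tree has at most $2k$ *inner nodes*, slots included. For an inner node $u$, let $b_u\in\{b,b_0\}$ be its number of children, let $\eta_u=C/b_u$, and let $f(u)$ be the leftmost slot of its subtree.

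**The polytope.** A *labelling* gives each child of each inner node $u$ a label in $\{1,\dots,b_u\}$. We introduce one coordinate $w_{v,\sigma}$ for each non-root node $v$ and each labelling $\sigma$ of the path from the root to $v$. There are at most $2k^2b_0^2$ coordinates. We assume $d\ge2k^2b_0^2$ and fix the remaining coordinates to zero.

With the convention $w_{\mathrm{root},\emptyset}=1$, let

$$P=\Big\{w\ge0:\ \sum_{j=1}^{b_u}w_{v,\sigma j}=w_{u,\sigma}\ \text{ for every inner }u,\text{ every child }v\text{ of }u,\text{ and every }\sigma\Big\}.$$

Points of $P$ have entries in $[0,1]$, hence norm at most $\sqrt d$.

**The hidden constraints.** Draw a labelling $\xi$ with independent uniform labels. Let $m_v(w)$ be the coordinate of node $v$ selected by $\xi$, with $m_{\mathrm{root}}=1$. For an inner node $u$, let

$$p_u(w)=\frac1{b_u}\sum_{v\text{ child of }u}m_v(w).$$

On $P$, the values $m_v$ do not increase down the tree, and $0\le p_u\le m_u\le1$. We impose the linear constraints

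$$\begin{aligned}
&p_1\ge1,\\
&p_l\le\eta_lm_l+(1-\eta_l)\,p_{l+1}&&\text{for each slot }l<k,\\
&p_u\le\eta_um_u+(1-\eta_u)\,p_{f(u)}&&\text{for each node }u\text{ of depth less than }J.
\end{aligned}\tag{6}$$

They are satisfied by the point $w^\xi\in P$ whose selected coordinates equal 1 and whose other coordinates vanish.

The slot constraints pass information along the chain, but on their own they let errors grow exponentially. The constraints at the other nodes prevent this.

**Lemma 4 (Stability).** *If $w\in P$ violates each constraint in (6) by at most $\lambda$, then $p_k(w)\ge1-6k\lambda$.*

*Proof.* Define

$$e_u=m_u-p_{f(u)}\ge0,\qquad E_j=\sum_{\mathrm{depth}(u)=j}e_u,\qquad U=\sum_{l<k}(p_l-p_{l+1})_+.$$

Let $u$ have depth $j<J$. Its constraint gives $\sum_v(m_v-p_{f(u)})\le Ce_u+b\lambda$, where $v$ ranges over its children.

Let $U_u$ be the part of $U$ coming from consecutive slots that are both below $u$. Since $p_{f(u)}-p_{f(v)}\le U_u$,

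$$\sum_ve_v\le Ce_u+bU_u+b\lambda.$$

Summing over depth $j$ gives $E_{j+1}\le CE_j+bU+k\lambda$. As $E_0=1-p_1\le\lambda$, we obtain

$$E_J\le C^J\big(bU+(k+1)\lambda\big).$$

For slots, $\eta_l=\eta:=1/(4bC^J)$, and the constraint gives $(1-\eta)(p_l-p_{l+1})\le\eta e_l+\lambda$. Hence

$$U\le2\eta E_J+2k\lambda\le\frac U2+\frac{(k+1)\lambda}{2b}+2k\lambda.$$

It follows that $U\le5k\lambda$, and $p_k\ge p_1-U\ge1-6k\lambda$. ∎

**Lemma 5 (Hiding).** *Fix $w\in P$, an inner node $u$, and all labels except those of the children of $u$. Then $\mathbb P\big(p_u(w)>\eta_um_u(w)\big)\le2^{-C}$.*

*Proof.* The claim is trivial if $m_u=0$. Otherwise, the $b_u$ variables $m_v/m_u$ are independent, lie in $[0,1]$, and have mean $1/b_u$. By Chernoff's bound, their sum exceeds $C$ with probability at most $(\exp(1)/C)^C\le2^{-C}$. ∎

Note that $p_u\le\eta_um_u$ implies the constraint of $u$ in the last two lines of (6).

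**The links.** Let $\Xi_l$ consist of the labels of the children of all inner nodes $u$ with $f(u)=l$. The groups $\Xi_1,\dots,\Xi_k$ partition the labels. Put $K_0=P\cap\{p_1\ge1\}$, which is determined by $\Xi_1$.

For $1\le l\le k$, the *link* $K_l$ is the set of points of $P$ satisfying the constraints in the last two lines of (6) for all $u$ with $f(u)=l$. It is determined by the tuple $Z_l$ consisting of $\Xi_l$, $\Xi_{l+1}$ and the labels on the paths to slots $l$ and $l+1$. For $l=k$, the terms with index $l+1$ are omitted. We write $K_l=K_l(Z_l)$.

The tuple $Z_l$ is uniform on a finite set $\mathcal Z_l$. At most $2J$ of its labels belong to $\Xi_{<l}$, and each of these takes $b$ values. Therefore

$$\mathbb P(Z_l=z\mid\Xi_{<l})\le k^2/|\mathcal Z_l|\quad\text{for every }z.\tag{7}$$

## C Proofs of Theorems

### C.1 Proof of Theorem 1

**Correctness.** Assume first that samples are exact. Initially $\mathcal G(0)\le1$. Consider an epoch that starts with $\|y\|\le2$ and $\mathcal G(y)\le\Delta$.

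Since $F$ is 1-Lipschitz, $\|\theta_\beta\|\le\beta$. Since $\Sigma_0\preceq4I$, the first iteration has $\|\theta_\beta-0\|_0\le2\beta=a$. By Fact 2 and Chebyshev's inequality, $\mathrm{poly}(d/\delta')$ samples give (2) with probability $1-\delta'$.

Lemmas 2 and 3 then preserve $\|\theta_\beta-\theta\|_\theta\le a$, with failure probability at most $18\delta'$ per iteration. At the last iteration, Lemma 3 and Markov's inequality give $\mathcal G(z)\le\Delta/2$ except with probability $\delta$. Moreover $z\in D\subseteq B(0,2)$.

Including Lemma 1, an epoch fails with probability at most $21\delta$. There are at most $2\Lambda$ epochs, so by (3) the algorithm fails with probability at most $42/500$.

**Sampling.** The total number of draws from log-concave distributions is polynomial in $d\Lambda$ and does not depend on $\Gamma$. Choose $\zeta$ so that their total variation errors sum to at most $1/100$. The failure probability then remains below $1/10$.

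By Lemma 1 and Fact 3(d), $\Sigma_0\succeq(\epsilon/(12d))^2I$. By Lemma 3 and Fact 3(c), each successful iteration decreases the smallest eigenvalue by at most a factor 2. Thus

$$\Sigma_\theta\succeq\lambda_0I,\qquad\lambda_0=2^{-n}(\epsilon/(12d))^2,$$

and $\|\theta\|\le\sqrt{d/\lambda_0}$ by Fact 3(a). Also, $\hat F$ is convex and 5-Lipschitz, and $\beta\le960d^2/(\delta\epsilon)$. For both sampled distributions, the logarithm in Fact 1 is therefore bounded by a polynomial in $d\Lambda$ that does not depend on $s$ or $s'$. This defines $\Gamma$ without circularity.

**Participations.** Each iteration uses $Nq$ participations for the probes. Drawing $z$ uses at most $\Gamma(|A|+s')\le N+\Gamma s'$. Sampling from $\pi_\theta$ uses $(d\Lambda)^{O(1)}$. Each memory update uses $N$.

There are $O(\sqrt d\Lambda^2)$ iterations in total, and $q=O(\Lambda)$. This proves the stated bound. Appendix A.2 transfers it to the message model. ∎

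### C.2 Proof of Theorem 2

#### Parameters

Set

$$C=\lceil\log_2(2^{24}N^2Sd^5)\rceil,\qquad b=\big\lceil\exp\sqrt{\ln d\,\ln C}\,\big\rceil.$$

Let $J$ be the largest integer with $32(bC)^{2J+2}\le d$. For $d\ge d_0$ we have $C\le3d^{1/100}$, which gives $b\ge C$ and $J\ge1$. The condition on $J$ says that $2k^2b_0^2\le d$. In particular, $k\le\sqrt d/24$.

Maximality of $J$ and the bound $J\le\frac12\sqrt{\ln d/\ln C}$ give

$$k>\sqrt{d/32}\;b^{-2}C^{-J-2}\ge\sqrt d\,\exp\big(-O(\sqrt{\ln d\,\ln C})\big).$$

It thus suffices to rule out algorithms with $T\le Nk/128$ participations. We construct a random instance on which every deterministic algorithm with this budget fails with probability greater than $1/2$. Averaging over the random bits then handles randomized algorithms. By padding, we may assume there are exactly $T$ participations.

#### The instance

Draw $I_1$ uniformly among the workers, and draw each $I_{l+1}$ uniformly among the workers other than $I_l$. These indices are independent of $\xi$. Give $\Xi_1$ to all parties.

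Worker $i$ receives a polytope $Q_i\subseteq K_0$, with $Q_{I_l}\subseteq K_l$ for every $l$. The polytopes are specified below for each model. Call the instance *valid* if $w^\xi$ belongs to every $Q_i$. In cases (a) and (b) respectively, set

$$F_i(w)=\mathrm{dist}\big(w,Q_i/\sqrt d\big),\qquad F_i(w)=\tfrac12\mathrm{dist}\big(w,Q_i/\sqrt d\big)^2+\tfrac\mu2\|w\|^2.$$

A valid instance has $\min F=0$ in case (a) and $\min F\le\mu/2$ in case (b). In both cases it has a minimizer in the unit ball, so it satisfies the assumptions. On invalid inputs, we define the algorithm's behavior arbitrarily within its budget.

Let $\bar w$ be the projection of $\sqrt d\,\hat w$ onto $P$. In both cases, success on a valid instance implies $\mathrm{dist}(\hat w,Q_i/\sqrt d)\le1/d$ for every $i$. Hence $\mathrm{dist}(\bar w,K_l)\le1/\sqrt d$ for $0\le l\le k$.

The linear forms in (6) have norm at most 2, so $\bar w$ violates each constraint by at most $2/\sqrt d\le1/(12k)$. By Lemma 4,

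$$\text{success on a valid instance implies }p_k(\bar w)\ge1/2.\tag{8}$$

#### Ideal executions

We compare the real execution with an *ideal* one, which has a state $t$, initially 1. When the server selects worker $I_t$ with $t\le k$, the state increases by one before that worker replies.

In state $t$, replies will be generated from the past, from independent auxiliary randomness, and from $\Xi_1$ and $(I_l,Z_l)_{l<t}$ only. They therefore depend on $\xi$ only through $\Xi_{\le t}$. Worker $I_t$ never replies in state $t$.

When state $l$ is entered, $I_l$ is uniform over at least $N-1$ workers, given the past. The replies in state $l$ do not depend on it. So the probability that state $l$ is entered and then left within $(N-1)/16$ participations is at most $1/16$.

By Markov's inequality, with probability at least $7/8$ this happens for fewer than half of the states $1,\dots,k-1$. In that case, reaching state $k$ takes more than $(k-1)(N-1)/32\ge Nk/128$ participations.

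If state $k$ is not reached, the execution does not use $\Xi_k$. Lemma 5, applied to slot $k$ with $\eta_k<1/2$, gives

$$\mathbb P_{\mathrm{ideal}}\big(p_k(\bar w)<1/2\big)\ge\frac78-2^{-C}\ge\frac{27}{32}.\tag{9}$$

It remains to define the ideal replies and compare them with the real ones.

#### Oracle model

Let

$$Q_i^t=K_0\cap\bigcap_{l<t:\ I_l=i}K_l,\qquad Q_i=Q_i^{k+1}.$$

The value, gradient and proximal map of $F_i$ are each computed from one projection onto $Q_i$. For the distance function, we return the subgradient 0 inside the set. The ideal execution uses the projection onto $Q_i^t$ instead.

Consider a projection $x\in P$ computed for worker $i$ in ideal state $t$. Since $i\ne I_t$, every link of this worker that is missing from $Q_i^t$ has index $l>t$. The execution up to that point does not use $\Xi_l$.

By Lemma 5 and a union bound, all ideal projections satisfy their missing links, except with probability $2kS\,2^{-C}\le1/32$. A projection onto $Q_i^t$ that lies in the subset $Q_i$ is also the projection onto $Q_i$. The two executions then coincide.

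By (8) and (9), the algorithm fails with probability at least $26/32>1/2$.

#### Message model

A worker now knows its polytope, so we hide its links among decoys. Let $M=2^{18}NSk^9$. Worker $i$ holds a table $X^i=(X^i_{l,j})_{l\le k,\,j\le M}$ with $X^i_{l,j}\in\mathcal Z_l$.

Draw independent uniform positions $j_1,\dots,j_k\in\{1,\dots,M\}$ and set $X^{I_l}_{l,j_l}=Z_l$. All other entries are independent and uniform. Define

$$Q_i=K_0\cap\bigcap_{l,j}K_l(X^i_{l,j}).$$

Apply Lemma 5 to the point $w^\xi$ and the decoy labels. The instance is invalid with probability at most $2kNM\,2^{-C}\le1/32$.

*Ideal replies.* Fix $\xi$, $(I_l)$ and $(j_l)$. Let $\mathbb U$ be the uniform distribution on tables, and let

$$B_i^t=\{X:X_{l,j_l}=Z_l\text{ for all }l<t\text{ with }I_l=i\}.$$

In state $t$, worker $i$ replies according to a fresh table drawn from $\mathbb U$, conditioned on $B_i^t$ and on consistency with its earlier replies. If this event is empty, it sends a fixed reply.

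*Likelihood ratio.* Fix a transcript. Let $A_i^l$ be the set of tables consistent with the replies of worker $i$ in states below $l$. Let $q_l$ be the ideal probability of the prefix consisting of all replies in those states. Define

$$\rho_l=\frac{\mathbb U(A^l_{I_l}\mid B^{l+1}_{I_l})}{\mathbb U(A^l_{I_l}\mid B^l_{I_l})}.$$

As long as the preceding ratios are positive, induction gives

$$\prod_i\mathbb U(A_i^l\mid B_i^l)=q_l\prod_{l'<l}\rho_{l'}.\tag{10}$$

Indeed, both sides equal 1 for $l=1$. The replies in state $l$ multiply $q_l$ by $\prod_i\mathbb U(A_i^{l+1}\mid B_i^l)/\mathbb U(A_i^l\mid B_i^l)$. Replacing $B_i^l$ by $B_i^{l+1}$ then affects only worker $I_l$, for whom $A_i^{l+1}=A_i^l$.

Let $q_{\mathrm{end}}$ be the ideal probability of the full transcript. In the real execution, the tables are independent with laws $\mathbb U(\cdot\mid B_i^{k+1})$. Including the replies in state $k+1$ in (10) shows that the real probability of the transcript is

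$$q_{\mathrm{end}}\prod_{l\le k}\rho_l.\tag{11}$$

*The ratios are rarely small.* We now let $\xi$, the indices and the positions be random, and work in the ideal execution. Condition on all the indices $I_{l'}$, on $\Xi_{<l}$, on $j_1,\dots,j_{l-1}$, and on the replies in states below $l$.

This determines $A^l_{I_l}$. It also determines $B^l_{I_l}$, because $I_{l-1}\ne I_l$ and so this set involves only $Z_1,\dots,Z_{l-2}$. Under the conditioning, $j_l$ is uniform and independent of $Z_l$, and (7) still holds.

Let $\mathcal E_l$ be the event $\mathbb U(A^l_{I_l}\mid B^l_{I_l})\ge2^{-ST-5}$, which is determined by the conditioning. Let $\nu_j$ be the law of $X_{l,j}$ under $\mathbb U(\cdot\mid A^l_{I_l}\cap B^l_{I_l})$. By Bayes' rule,

$$\rho_l=|\mathcal Z_l|\,\nu_{j_l}(Z_l).$$

The entries $X_{l,1},\dots,X_{l,M}$ are independent and uniform under $\mathbb U(\cdot\mid B^l_{I_l})$. On $\mathcal E_l$, subadditivity of entropy therefore gives

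$$\sum_{j=1}^M\mathrm{KL}(\nu_j\,\|\,\mathrm{Unif})\le(ST+5)\ln2\le6SNk.$$

By Pinsker's inequality, the average total variation distance between $\nu_j$ and the uniform law is at most $\sqrt{3SNk/M}\le2^{-8}k^{-4}$. By (7), the conditional expectation of $(1-\rho_l)_+$ is at most $2^{-8}k^{-2}$. Markov's inequality yields

$$\mathbb P_{\mathrm{ideal}}\Big(\mathcal E_l\text{ and }\rho_l<1-\frac1{16k}\Big)\le\frac1{16k}.\tag{12}$$

*Conclusion.* There are at most $2^{ST}$ transcripts, so $q_{\mathrm{end}}\ge2^{-ST-4}$ except with probability $1/16$. Call an ideal execution *good* if this bound holds and none of the $k$ events in (12) occurs. An execution is good with probability at least $7/8$.

In a good execution, we claim that $\rho_l\ge1-1/(16k)$ for all $l$. Suppose this holds for all smaller indices. Then the right side of (10) is at least $\frac{15}{16}2^{-ST-4}$. Every factor on the left is at most 1, so $\mathcal E_l$ holds, and the claim follows for $l$.

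By (11), each good transcript has real probability at least $15/16$ times its ideal probability. Combining this with (8) and (9), the real probability that the instance is valid and the algorithm fails is at least

$$\frac{15}{16}\Big(\frac{27}{32}-\frac18\Big)-\frac1{32}>\frac12.\qquad∎$$

### C.3 Proof of Theorem 3

Keep steps 1 and 4 of each epoch of Algorithm 1, and replace steps 2 and 3 as follows. Let $\eta=\delta/(60d)$ and $R=\frac1N\sum_ir_i$. Let $\hat R$ be the average of the $r_i$ over $s=O(d\Lambda/(\eta^2\Delta))$ independent uniform workers.

The $r_i$ take values in $[0,8]$ on $B(0,2)$. Bernstein's inequality on an $\eta\Delta/16$-net shows that, with probability at least $1-\delta$,

$$|\hat R-R|\le\eta(R+\Delta)\quad\text{on }B(0,2).$$

Assume that this holds and that $\mathcal G(y)\le\Delta$. Let $D=\{w\in B(0,2):\hat R(w)\le2\Delta\}$. By (3), $w_*\in D$. As in Lemma 1, $D$ contains a known ball of radius $\epsilon/4$. On $D$ we have $R\le3\Delta$, so the convex function

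$$\hat F(w)=F(y)+\langle h,w-y\rangle+\hat R(w)$$

is within $1/\beta$ of $F$, where $\beta=1/(4\eta\Delta)$.

Draw $z\in D$ with density proportional to $\exp(-\beta\hat F)$. This law is at most $\exp(2)$ times the law $\nu$ with density proportional to $\exp(-\beta F)$ on $D$.

Apply the divergence theorem to the field $(w-w_*)\exp(-\beta F(w))$. The boundary term is nonnegative, because $D$ is convex and contains $w_*$. This gives $\mathbb E_\nu\mathcal G\le d/\beta$. Consequently,

$$\mathbb E\,\mathcal G(z)\le4\exp(2)\,d\eta\Delta\le\delta\Delta/2.$$

By Markov's inequality, the epoch achieves $\mathcal G(z)\le\Delta/2$ except with total probability $2\delta$.

By Fact 1, drawing $z$ within total variation $\delta$ costs $s\,(d\Lambda)^{O(1)}\le(d\Lambda)^{O(1)}/\epsilon$ evaluations. The memory update costs $N$. There are $\lceil\log_2(1/\epsilon)\rceil\le2\Lambda$ epochs, so the failure probability is at most $6\Lambda\delta<1/10$, and the total cost is as stated. ∎
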